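\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bep}{\bm{\varepsilon}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\Vt}{V_{\text{thr}}}
\newcommand{\Vr}{V_{\text{r}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Time irreversibility of spike trains in adapting
integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Serial correlation coefficients take the same values whether a spike
train is read forwards or backwards. We ask whether the stationary
spike train of an adapting neuron nevertheless reveals the direction of
time. We consider one-dimensional integrate-and-fire models with
additive white noise, a regular drift that is restoring at low
voltages, and finitely many exponential spike-triggered currents. We
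prove that their interspike intervals are irreversible at all positive
adaptation strengths and noise intensities. Reversibility would force
the spikes to form a gas with exponential pair interactions. The only
drift with this structure has a negative leak matched to a single
adaptation rate, and it makes the neuron fall silent. For one weak
current we derive the irreversibility per spike to second order in the
adaptation strength. The coefficient is positive for the perfect and
leaky models, and for any other model in the class at all but at most
two adaptation time constants.
\end{abstract}

\maketitle

\section{Introduction}

Spike-triggered adaptation currents give a neuron a memory of its own
activity. In a stationary spike train, the best known trace of this
memory is the correlation between interspike intervals (ISIs). Using a
hidden Markov description \cite{vreeswijk}, Urdapilleta showed that at
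weak adaptation these correlations are geometric in the lag, and that
they are fixed by the first two terms, $\phi_0$ and $\phi_1$, of an
expansion of the first-passage-time (FPT) density
\cite{onset,urda2016}. Schwalger and Lindner treated strong adaptation
with weak noise \cite{schwalger}, and Braun \textit{et al.} gave a
numerical scheme that needs neither limit \cite{braun}.

The hidden Markov model has an obvious direction, since past spikes
delay future ones. The serial correlation coefficient (SCC) cannot
register this direction, because it is symmetric in time. The
linearized weak-noise theory cannot register it either, because a
stationary Gaussian sequence is reversible \cite{weiss}. It is then
natural to ask whether the direction survives in the spike times at
all. Causality does not settle the matter. As we will see, there are
nonrenewal models with exactly the hidden dynamics of
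Ref.~\cite{onset} whose spike trains are reversible.

Irreversibility of neural activity has been studied for populations in
discrete time, in maximum entropy models \cite{cofre} and in recordings
\cite{lynn}. For self-exciting and cluster point processes, it has been
examined through likelihoods \cite{cordi} and bispectra \cite{kresin}.
We know of no corresponding result for an adapting integrate-and-fire
(IF) neuron. One obstacle is that, for the standard models, neither the
conditional FPT density nor the stationary law of the adaptation is
known in closed form.

In this work we answer the question for one-dimensional IF models with
white noise and finitely many exponential adaptation currents. The
drift must satisfy two conditions, (H1) and (H2) below, which cover the
perfect, leaky, quadratic and exponential models. We first show that a
reversible train would have to be a gas of the type introduced by Kac
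\cite{kac}. We then find all drifts that produce this structure, and
conclude that every neuron in the class is irreversible (Theorem~1). No
small parameter enters this argument. In the last part we return to a
single weak current. We express the onset of irreversibility through
$\phi_0$ and $\phi_1$ (Theorem~2), and for the perfect IF model we give
a third-order statistic whose sign at onset indicates the direction of
time.

\section{Theoretical framework}

\subsection{Basic model}

Let $t$ be the time since the last spike. The membrane potential starts
at $\Vr$ and obeys
\begin{equation}\label{model}
 \frac{dV}{dt}=f(V)-a(t)+\xi(t),\qquad
 a(t)=\sum_{i=1}^{M}\lambda_i x_i e^{-\lambda_i t},
\end{equation}
until it reaches $\Vt=\Vr+L$, with $L>0$. The noise is Gaussian, with
$\av{\xi(t)\xi(t')}=2D\delta(t-t')$ and $D>0$, and the constant input
is included in $f$. The adaptation rates $\lambda_i>0$ are distinct
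(currents with equal rates can be merged). We denote the FPT density by
$\phi(\tau|\bx)$ and put $\phi_0(\tau)=\phi(\tau|\bm 0)$. A superscript
$L$ denotes a Laplace transform.

Each spike increases the $i$th adaptation variable by $\alpha_i>0$. Let
$\bu(\tau)$ have components $u_i=e^{-\lambda_i\tau}$, and let products
of vectors written without a dot be taken componentwise. Given the
past, the $n$th ISI $\tau_n$ has density $\phi(\cdot|\bep_n)$, and
\begin{equation}\label{rec}
 \bep_{n+1}=\bal+\bu_n\bep_n,\qquad \bu_n=\bu(\tau_n).
\end{equation}
For $M=1$ this is the model of Ref.~\cite{onset}, with
$\lambda=1/\tau_{\text a}$. We assume the following.
\begin{itemize}
\item[(H1)] $f$ is $C^2$ on $(-\infty,\Vt]$, the functions $f,f',f''$
grow at most polynomially, and $f^2+4Df'$ is bounded below.
\item[(H2)] $\liminf_{V\to-\infty}f(V)>0$.
\end{itemize}
Both hold for the perfect IF model, $f=\mu>0$, and for the leaky,
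quadratic and exponential models with any constant input and a finite
threshold. Below, $C$ denotes a constant and $\mathcal P$ a polynomial
in $|\bx|$ and $\tau$. They may change from line to line.

\subsection{Statistics of a single interval}\label{sec:single}

We start with a representation that needs only (H1). It is the standard
Bessel bridge representation of FPT densities (see Ref.~\cite{ichiba}),
applied here to a time-dependent drift. Suppose that $f=a=0$ and that
the threshold is first reached at time $\tau$. Then $R=\Vt-V$ is a
three-dimensional Bessel bridge,
\begin{equation}\label{bridge}
 R(v\tau)=\big|L(1-v)\hat n+\sqrt{2D\tau}\,\beta_v\big|,
 \qquad 0\le v\le1 ,
\end{equation}
where $\hat n$ is a unit vector and $\beta$ is a standard Brownian
bridge in $\mathbb R^3$. We write $\mathbb B_\tau$ for the
corresponding average.

By Girsanov's theorem, the drift gives each path the weight
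$\exp[\frac1{2D}\int(f-a)\,dV-\frac1{4D}\int(f-a)^2dt]$. The stochastic
integrals are removed by
\[
 \int_0^\tau f\,dV=\int_{\Vr}^{\Vt}f(V)\,dV-D\int_0^\tau f'dt,\qquad
 \int_0^\tau a\,dV=a(0)L+\int_0^\tau\dot aR\,dt .
\]
Let $Q=f^2/4D+f'/2$, and let $E_\tau$ be the average $\mathbb B_\tau$
reweighted by $\exp(-\int_0^\tau Q\,dt)$ and normalized. We obtain
\begin{equation}\label{A}
 A(\bx,\tau)\equiv\ln\frac{\phi(\tau|\bx)}{\phi_0(\tau)}
 =-\frac{a(0)L}{2D}-\frac1{4D}\int_0^\tau a^2dt+K(\bx,\tau),
 \qquad K=\ln E_\tau e^{\bx\cdot\bm Y},
\end{equation}
where
\begin{equation}\label{Y}
 Y_i=\frac{\lambda_i}{2D}\int_0^\tau e^{-\lambda_it}h_i(V(t))\,dt,
 \qquad h_i(V)=f(V)+\lambda_i(\Vt-V).
\end{equation}

To control $K$, note that $Q\ge f^2/8D-C$ by (H1), and that
$af/2D\le f^2/8D+a^2/2D$. Hence
\[
 \bx\cdot\bm Y-\int_0^\tau Q\,dt
 \le C\big(\tau+|\bx|^2+|\bx|\max R\big).
\]
The maximum of $|\beta|$ has Gaussian tails, and Jensen's inequality
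gives $\ln\mathbb B_\tau e^{-\int Q}\ge-\mathcal P$. Therefore
$K\le\mathcal P$ for all $\bx\in\mathbb R^M$. By dominated convergence,
$\phi$ is positive and jointly continuous. Likewise,
$E_\tau e^{\bx\cdot\bm Y}$ is jointly continuous for complex $\bx$ and
entire in $\bx$. Thus $A$ is analytic in a complex neighborhood of each
real $\bx$, and the neighborhood can be chosen uniformly for $\tau$ in
a compact subset of $(0,\infty)$.

Since $K$ is convex and vanishes at $\bx=\bm0$, we also have
$K(\bx,\tau)\ge-K(-\bx,\tau)\ge-\mathcal P$. Under $E_\tau$ tilted by
$e^{\bx\cdot\bm Y}$, the mean of $e^{\pm Y_i}$ is therefore at most
$e^{\mathcal P}$, so every moment of $Y_i$ is polynomially bounded. The
derivatives of $K$ are cumulants under this tilted law. Consequently,
for derivatives of any order $k\ge0$,
\begin{equation}\label{poly}
 |\partial_{\bx}^kA(\bx,\tau)|\le\mathcal P .
\end{equation}

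We now add (H2) and take $\bx\ge0$. Choose $\mu_0,C_0>0$ and $V_0$ such
that $f\ge\mu_0$ below $V_0$ and $f\ge-C_0$ everywhere. The function
$\zeta(V)=[1+e^{(2C_0+\mu_0)(V-V_0)/D}]/\mu_0$ is bounded on
$(-\infty,\Vt]$ and satisfies $D\zeta'+f\zeta\ge1$. Apply It\^o's
formula to $\int_V^{\Vt}\zeta\ge0$ up to $T=\min(\tau,t)$. This bounds
$T$ by $C(1+|\bx|)$ plus a martingale whose quadratic variation is at
most $CT$. The Burkholder--Davis--Gundy inequality gives
$\|T\|_k\le C(1+|\bx|)+C_k\|T\|_k^{1/2}$ for the $L^k$ norms. Letting
$t\to\infty$, we find that $\tau$ is finite and
\begin{equation}\label{mom}
 \int\tau^k\phi(\tau|\bx)\,d\tau\le C_k(1+|\bx|)^k .
\end{equation}
Finally, comparing two solutions driven by the same noise shows that
$\tau$ is stochastically larger for $\bx\ge0$ than for $\bx=\bm0$.

\subsection{The stationary train and its time reversal}\label{sec:stat}

Put $\bar q=\max_i\phi_0^L(\lambda_i)<1$. By the last comparison, each
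component of $\bu_n$ has conditional mean at most $\bar q$ given the
past. Hence, componentwise and for $k\ge1$,
\begin{equation}\label{prod}
 \|\bu_{n+1}\cdots\bu_{n+j}\|_k\le\bar q^{\,j/k}.
\end{equation}
The chain $\bep_n$ therefore has bounded means. Its transition kernel
is weakly continuous, so it has a stationary law $\pi$. In a stationary
train,
\begin{equation}\label{epseta}
 \bep_n=\bal(1+\bu_{n-1}+\bu_{n-1}\bu_{n-2}+\cdots),\qquad
 \bet_n\equiv\bal(1+\bu_{n+1}+\bu_{n+1}\bu_{n+2}+\cdots).
\end{equation}
The vector $\bet_n$ is the adaptation that an observer reading the
train backwards would assign to the $n$th interval. It obeys
$\bet_{n-1}=\bal+\bu_n\bet_n$. By Eq.~(\ref{prod}), both vectors have
$L^k$ norms at most $C_k|\bal|$.

Let $P_{\bx}$ be the law of $(\tau_0,\tau_1,\dots)$ given $\bep_0=\bx$.
Replacing $\bx$ by $\bx'$ changes the current, along any given spike
train, by the deterministic function
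$\delta a(t)=\sum_i\lambda_i(x_i'-x_i)e^{-\lambda_it}$, $t\ge0$.
Girsanov's theorem then bounds the Kullback--Leibler (KL) divergence:
\begin{equation}\label{KL}
 \text{KL}(P_{\bx}\|P_{\bx'})\le\frac1{4D}\int_0^\infty\delta a^2dt
 \le C|\bx-\bx'|^2 .
\end{equation}
In particular, all the $P_{\bx}$ have the same null sets. Two distinct
ergodic stationary laws would give, by Eq.~(\ref{epseta}), distinct and
hence mutually singular ergodic laws for $(\tau_0,\tau_1,\dots)$. Thus
$\pi$ is unique. Brackets $\av{\cdot}$ denote stationary averages from
now on.

We call the train \textit{reversible} if $(\tau_n)$ and $(\tau_{-n})$
have the same law. The likelihood of a block of intervals read forwards
is $\prod_k\phi(\tau_k|\bep_k)$, and read backwards it is
$\prod_k\phi(\tau_k|\bet_k)$. The mean log-likelihood ratio per spike
is
\begin{equation}\label{Sigma}
 \Sigma=\av{A(\bep_0,\tau_0)-A(\bet_0,\tau_0)},
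\end{equation}
which is finite by Eqs.~(\ref{poly})--(\ref{prod}).

To see that $\Sigma$ measures irreversibility, let $H_n$ be the KL
divergence of the law of $n$ consecutive ISIs from
$\phi_0^{\otimes n}$. Let $I_n^-$ ($I_n^+$) be the mean divergence from
$\phi_0$ of the law of $\tau_0$ given the $n$ preceding (following)
ISIs. The chain rule gives $H_{n+1}=H_n+I_n^-=H_n+I_n^+$. As
$n\to\infty$, the $I_n^\pm$ increase to the divergences $I_\infty^\pm$
given the whole future or past, and
$I_\infty^-=\av{A(\bep_0,\tau_0)}<\infty$. So all $H_n$ are finite and
$I_\infty^+=I_\infty^-$. It follows that $\tau_0$ has a density $\psi$
given the future, and that
\begin{equation}\label{SigmaKL}
 \Sigma=\Big\langle\ln
 \frac{\psi(\tau_0|\tau_1,\tau_2,\dots)}{\phi(\tau_0|\bet_0)}
 \Big\rangle\ge0 .
\end{equation}
Equality holds exactly when $\psi=\phi(\cdot|\bet_0)$, that is, when
the reversed sequence is itself a stationary train of the model. Since
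$\pi$ is unique, \textit{$\Sigma=0$ if and only if the train is
reversible}.

\section{Results}

\subsection{Structure imposed by reversibility}\label{sec:kac}

In this section we suppose that the train is reversible and derive the
form that $\phi$ must have. We need the support of $\pi$, a functional
equation, and its solution.

\textit{The state space.} Let $\Omega$ be the set of all convergent
sums $\bal+\bal\sum_{k\ge1}\bu(s_k)$ with $0<s_1<s_2<\cdots$. The map
$\Psi(s_1,\dots,s_M)=\bal\sum_{k\le M}\bu(s_k)$ is a local
diffeomorphism, because $\det(e^{-\lambda_is_k})\ne0$. Hence $\Omega$
is open. Convex combinations of sequences show that it is connected.
Moreover, $\pi(\Omega)=1$, and $(\bx,\tau)\mapsto\bal+\bu(\tau)\bx$
maps $\Omega\times(0,\infty)$ onto $\Omega$.

We claim that $\pi$ has a density that is locally bounded away from
zero on $\Omega$. Take $N>M$. Given $\bep_{-N}=\bx$, the sums
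$s_k=\tau_{-1}+\dots+\tau_{-k}$, $k\le N$, have a positive joint
density, continuous in these variables and in $\bx$. Also,
\[
 \bep_0=\Psi(s_1,\dots,s_M)
 +\Big[\bal+\bal\sum_{M<k<N}\bu(s_k)+\bx\,\bu(s_N)\Big].
\]
Conditioning on $\bx$ and $s_{M+1},\dots,s_N$ shows that $\pi$ has a
density. Now fix $\bm z\in\Omega$ and a sequence representing it. A
small compact neighborhood of the first $M$ terms is mapped by $\Psi$
diffeomorphically onto a ball, of radius $2\delta$ say. Restrict $\bx$
to a compact set of positive probability, take $N$ large, and keep
$s_{M+1},\dots,s_N$ near their prescribed values. The square bracket is
then within $\delta$ of its counterpart in the sum for $\bm z$. So the
ball of radius $\delta$ about $\bm z$ is covered, with bounded
Jacobian, by a region where the joint density is bounded below. This
proves the claim.

\textit{The functional equation.} The vectors $\bep_1$ and $\bet_0$
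summarize the past and the future of one and the same spike. By
reversibility, both have law $\pi$. Let $\pi_{\bx}$ be the law of
$\bet_0$ given $\bep_1=\bx$. Equation~(\ref{KL}) and the convexity of
the divergence bound both $\text{KL}(\pi\|\pi_{\bx})$ and
$\text{KL}(\pi_{\bx}\|\pi)$ by $C(1+|\bx|^2)$. The law of
$(\bep_1,\bet_0)$ can therefore be written as
$e^{W(\bx,\by)}\pi(d\bx)\pi(d\by)$, with $W\in L^1(\pi\otimes\pi)$. By
the claim, $W$ is locally Lebesgue integrable on $\Omega^2$.

We compute the density of $(\bep_0,\tau_0,\bet_0)$ with respect to
$\pi(d\bx)\,d\tau\,\pi(d\by)$ in two ways. Generating the train
forwards gives $\phi(\tau|\bx)e^{W(\bal+\bu\bx,\by)}$. Generating it
backwards, as reversibility allows, gives
$\phi(\tau|\by)e^{W(\bx,\bal+\bu\by)}$. Thus, almost everywhere on
$\Omega^2\times(0,\infty)$,
\begin{equation}\label{FE}
 A(\bx,\tau)+W(\bal+\bu\bx,\by)=A(\by,\tau)+W(\bx,\bal+\bu\by).
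\end{equation}
The function $W$ is an analog of the involution kernel of the
thermodynamic formalism \cite{baraviera}.

\textit{Its solution.} In both of its occurrences in Eq.~(\ref{FE}),
$W$ is composed with a submersion onto $\Omega^2$. We may therefore use
the chain rule for distributions, and a distribution whose composition
with either map vanishes is zero. Fix $i,j$ and put
$w=\partial_{x_i}\partial_{y_j}W$. Differentiation eliminates $A$:
\begin{equation}\label{w}
 u_i\,w(\bal+\bu\bx,\by)=u_j\,w(\bx,\bal+\bu\by).
\end{equation}
The operator $\partial_\tau+\lambda_i+\sum_k\lambda_kx_k\partial_{x_k}$
annihilates the left side, and
$\partial_\tau+\lambda_j+\sum_k\lambda_ky_k\partial_{y_k}$ annihilates
the right side. Applying each of them to the opposite side yields
$\mathcal Xw=\mathcal X'w=(\lambda_j-\lambda_i)w$ on $\Omega^2$, where
\[
 \mathcal X=\sum_k\lambda_k
 [x_k\partial_{x_k}-(y_k-\alpha_k)\partial_{y_k}],\qquad
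 \mathcal X'=\sum_k\lambda_k
 [(x_k-\alpha_k)\partial_{x_k}-y_k\partial_{y_k}].
\]
Hence $\mathcal X-\mathcal X'$ annihilates $w$. If a vector field
annihilates $w$, so does its commutator with $\mathcal X$. Repeated
commutators give
\begin{equation}
 \sum_k\lambda_k\alpha_k\big[\lambda_k^m\,\partial_{x_k}w
 +(-\lambda_k)^m\,\partial_{y_k}w\big]=0,\qquad m=0,1,2,\dots
\end{equation}
This is a Vandermonde system with the $2M$ distinct nodes
$\pm\lambda_k$, so all first derivatives of $w$ vanish. Thus $w$ is
constant, and $\mathcal Xw=(\lambda_j-\lambda_i)w$ shows that it is
zero for $i\ne j$. We can therefore write
\[
 W(\bx,\by)=-\sum_i\frac{\kappa_i}{\alpha_i}x_iy_i-B(\bx)-\tilde B(\by),
\]
with constants $\kappa_i$ and locally integrable $B,\tilde B$. When
this is inserted in Eq.~(\ref{FE}), the terms in $x_iy_i$ cancel and
the variables separate. For some function $\gamma$, and almost
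everywhere on $\Omega\times(0,\infty)$,
\begin{equation}\label{kacform}
 A(\bx,\tau)=\gamma(\tau)-\bm\kappa\cdot\bx+B(\bal+\bu\bx)-B(\bx).
\end{equation}

This form has a simple meaning. Along a train with spike times $t_n$,
the terms in $B$ telescope. Up to boundary factors and a constant
factor per spike, the likelihood becomes
\begin{equation}\label{gas}
 \prod_n\phi_0(\tau_n)e^{\gamma(\tau_n)}\;
 \exp\Big[-\sum_{m<n}\sum_i\kappa_i\alpha_i\,
 e^{-\lambda_i|t_n-t_m|}\Big].
\end{equation}
It is the Gibbs weight of a one-dimensional gas with a nearest-neighbor
potential and pair potentials of Kac's exponential type \cite{kac}.

\subsection{Irreversibility at any adaptation strength}

We now determine which drifts satisfying (H1) lead to
Eq.~(\ref{kacform}). Let $A_{ii}=\partial_{x_i}^2A$, and similarly for
$B$. Equation~(\ref{kacform}) gives
$A_{ii}=u_i^2B_{ii}(\bal+\bu\bx)-B_{ii}(\bx)$ in the sense of
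distributions. Therefore
\begin{equation}\label{pde}
 \partial_\tau\Big(\partial_\tau+2\lambda_i
 +\sum_k\lambda_kx_k\partial_{x_k}\Big)A_{ii}=0
 \qquad\text{on }\Omega\times(0,\infty).
\end{equation}
Integrated against a test function of $\tau$, the left side is a
real-analytic function of $\bx\in\mathbb R^M$, by
Sec.~\ref{sec:single}. It vanishes on the open set $\Omega$, and hence
also at $\bx=\bm0$, a state that the train never visits. So
$A_{ii}(\bm0,\tau)$ is a linear combination of $1$ and
$e^{-2\lambda_i\tau}$. On the other hand, Eq.~(\ref{A}) gives
\[
 A_{ii}(\bm0,\tau)=-\frac{\lambda_i}{4D}(1-e^{-2\lambda_i\tau})
 +\text{Var}_\tau Y_i ,
\]
where the variance refers to $E_\tau$. It follows that
\begin{equation}\label{var}
 \text{Var}_\tau Y_i=c_0+c_1e^{-2\lambda_i\tau}.
\end{equation}
For $\tau\le1$, the density of $E_\tau$ with respect to
$\mathbb B_\tau$ is bounded by a constant. Equations~(\ref{bridge}) and
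(\ref{Y}) then give $\text{Var}_\tau Y_i=O(\tau^2)$. The right side of
Eq.~(\ref{var}) has a double zero at $\tau=0$ only if $c_0=c_1=0$. Thus
$Y_i$ is almost surely constant for each $\tau$.

The Brownian bridge has full support, and $Y_i$ is a continuous
functional of it. So $Y_i$ takes the same value on all continuous paths
of duration $\tau$ from $\Vr$ to $\Vt$ that do not exceed $\Vt$. Paths
that spend almost all of their time at one level $V$ show that $h_i(V)$
is independent of $V$. This means $f'\equiv\lambda_i$ for every $i$,
that is,
\begin{equation}\label{anti}
 M=1,\qquad f(V)=h_0-\lambda(\Vt-V)
\end{equation}
for a constant $h_0$. Conversely, this drift has $K=xh_0(1-u)/2D$. Then
Eq.~(\ref{A}) takes the form (\ref{kacform}), with constant $\gamma$
and
\[
 \kappa=\frac{\lambda(2L+\alpha)}{4D},\qquad
 B(x)=\frac{\lambda(x-\alpha)^2}{8D}-\frac{h_0x}{2D}.
\]
The drift (\ref{anti}) has a negative leak and violates (H2). Its
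potential escapes to $-\infty$ before reaching threshold with positive
probability, and adaptation can only increase that probability. Such a
neuron almost surely fires finitely many spikes. Together with
Secs.~\ref{sec:stat} and \ref{sec:kac}, this proves our main result.

\medskip\noindent\textbf{Theorem 1.} \textit{Consider the model
(\ref{model}), (\ref{rec}) with any $M\ge1$, any $D>0$, distinct rates
$\lambda_i>0$ and any strengths $\alpha_i>0$. Under (H1), the FPT
density has the form (\ref{kacform}) if and only if Eq.~(\ref{anti})
holds. Under (H1) and (H2), the stationary ISI sequence exists, is
unique in law, and is not reversible. Moreover, $0<\Sigma<\infty$.}
\medskip

The conclusion depends on the IF mechanism, and does not follow from
the recursion (\ref{rec}) alone. To see this, take $M=1$, any positive
continuous probability density $\phi_0$, and any $\kappa>0$. Put
$\bar\kappa=\kappa/(1-\bar q)$ and
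\[
 (\mathcal TG)(x)=e^{-\kappa x}\int\phi_0(\tau)\,G(\alpha+ux)\,d\tau .
\]
Consider the nonincreasing functions $G$ on $[0,\infty)$ with $G(0)=1$
and $e^{\bar\kappa x}G(x)$ nondecreasing. They form a convex set, which
is compact for locally uniform convergence. Weighting $\phi_0$ by a
nonincreasing function of $u$ cannot raise the mean of $u$, so
$\kappa\le-(\ln\mathcal TG)'\le\kappa+\bar\kappa\bar q=\bar\kappa$. By
the Schauder--Tychonoff theorem, some $G$ in the set satisfies
$\mathcal TG=\Lambda G$ with $\Lambda>0$. Define
\[
 \phi(\tau|x)=\phi_0(\tau)\,
 \frac{e^{-\kappa x}G(\alpha+ux)}{\Lambda\,G(x)} .
\]
This density is normalized and stochastically larger than $\phi_0$. It
satisfies $|A|\le\bar\kappa x$ and, by telescoping,
$\text{KL}(P_x\|P_{x'})\le3\bar\kappa|x-x'|$. The arguments of
Sec.~\ref{sec:stat} therefore apply. The terms in $\ln G$ cancel in
Eq.~(\ref{Sigma}), and $\Sigma=\kappa\av{\eta_0-\varepsilon_0}$, which
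vanishes term by term in Eq.~(\ref{epseta}). This model is reversible.
It is not renewal: since $G$ is strictly decreasing, the ratio
$G(\alpha+ux)/G(\alpha)$, and hence $\phi(\cdot|x)$, varies with $x$.

\subsection{Onset of irreversibility}

From now on $M=1$, and subscripts on $u$ number the intervals. We let
$\alpha\to0$ with all other parameters fixed. As in Ref.~\cite{onset},
we write $\phi(\tau|x)=\phi_0+x\phi_1+\cdots$ and
$\av{F}_{\phi_i}=\int F\phi_i\,d\tau$. We also define
\begin{equation}
 \ell=\frac{\phi_1}{\phi_0},\qquad J=\av{\ell^2}_{\phi_0},\qquad
 q_k=\phi_0^L(k\lambda),\qquad
 c=\phi_1^L(\lambda)=\av{u\ell}_{\phi_0}.
\end{equation}
Since $\partial_x^2\phi=[\partial_x^2A+(\partial_xA)^2]\phi$, Taylor's
formula and Eqs.~(\ref{poly}) and (\ref{mom}) give, for $x\ge0$ and
polynomially bounded $F$,
\begin{equation}\label{step}
 \int F(\tau)\phi(\tau|x)\,d\tau
 =\av{F}_{\phi_0}+x\av{F\ell}_{\phi_0}+O\big(x^2(1+x)^p\big)
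\end{equation}
for some $p$. In particular $\av{\ell}_{\phi_0}=0$.

Put $X_n=\varepsilon_n/\alpha$ and $X_n^*=\eta_n/\alpha$. All moments
of $X_n$, $X_n^*$ and $\tau_n$ are bounded uniformly in $\alpha\le1$.
By Eq.~(\ref{prod}) and the Cauchy--Schwarz inequality, any average
below that contains $j$ consecutive factors $u_n$ carries a factor
$\varrho^j$, with $\varrho=q_1^{1/2}$. Expanding
$A=x\ell+x^2\tilde\ell+O(x^3\mathcal P)$ in Eq.~(\ref{Sigma}), we get
\begin{equation}\label{exp}
 \Sigma=\alpha\av{X_0\ell(\tau_0)}-\alpha\av{X_0^*\ell(\tau_0)}
 +\alpha^2\av{(X_0^2-X_0^{*2})\tilde\ell(\tau_0)}+O(\alpha^3).
\end{equation}

Consider the last average, and expand it into monomials by
Eq.~(\ref{epseta}). There are $O(j)$ monomials that span $j$ intervals.
In each of them, use Eq.~(\ref{step}) from the last interval backwards
to replace every factor by its $\phi_0$ average. Each replacement costs
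$O(\alpha\varrho^j)$. So the average differs by $O(\alpha)$ from its
value for independent intervals with density $\phi_0$, and that value
is zero by symmetry. The same argument gives $\av{X_0^k}=m_k+O(\alpha)$
for $k=1,2$, with the moments found in Ref.~\cite{onset},
\begin{equation}\label{m12}
 m_1=\frac1{1-q_1},\qquad m_2=\frac{1+q_1}{(1-q_1)(1-q_2)} .
\end{equation}
By Eq.~(\ref{step}), the first average in Eq.~(\ref{exp}) is then
$\alpha Jm_2+O(\alpha^2)$.

The second average equals $\sum_{j\ge0}b_j$, where we define
\[
 b_j=\av{\ell(\tau_0)u_1\cdots u_j},\qquad
 e_j=\av{\ell(\tau_0)u_1\cdots u_jX_{j+1}} .
\]
Equation~(\ref{step}) and the relation $X_{n+1}=1+u_nX_n$ give
\begin{align*}
 b_0&=\alpha Jm_1+O(\alpha^2),&
 b_{j+1}&=q_1b_j+\alpha c\,e_j+O(\alpha^2\varrho^j),\\
 e_0&=c\,m_1+O(\alpha),&
 e_{j+1}&=b_{j+1}+q_2e_j+O(\alpha\varrho^j).
\end{align*}
Summing the first line shows that $\sum b_j=O(\alpha)$. The second line
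then gives $\sum e_j=cm_1/(1-q_2)+O(\alpha)$. Returning to the first,
$\sum b_j=\alpha m_1^2[J+c^2/(1-q_2)]+O(\alpha^2)$. Since
$m_2-m_1^2=m_1^2(q_2-q_1^2)/(1-q_2)$, we arrive at
\begin{equation}\label{onset}
 \Sigma=\alpha^2\,\Sigma_2+O(\alpha^3),\qquad
 \Sigma_2=\frac{(q_2-q_1^2)\,J-c^2}{(1-q_1)^2(1-q_2)} .
\end{equation}

The numerator is the determinant of the covariance matrix of $u$ and
$\ell$ under $\phi_0$. The function $u=e^{-\lambda\tau}$ describes how
an interval changes the adaptation, while $\ell$ describes how the
adaptation changes the probability of that interval. The coefficient
$\Sigma_2$ vanishes exactly when $\ell$ is an affine function of $u$.

Short intervals provide a test of this condition. By Eq.~(\ref{A}),
\[
 2D\,\ell(\tau)=-\lambda L+(1-u)\,\bar h(\tau),\qquad
 \bar h(\tau)=E_\tau\int_0^1
 \frac{\lambda\tau e^{-\lambda\tau v}}{1-e^{-\lambda\tau}}\,
 h(V(v\tau))\,dv .
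\]
Since $\bar h$ is bounded as $\tau\to0$, the function $\ell$ is affine
in $u$ only if $\bar h$ is constant. Under $\mathbb B_\tau$, the
integral has standard deviation $O(\tau^{1/2})$, and the weight
$e^{-\int Q}$ is $1+O(\tau)$ in $L^2$. We may thus replace $E_\tau$ by
$\mathbb B_\tau$, with an error $O(\tau^{3/2})$.

Write $R(v\tau)=L(1-v)+\delta$. By Eq.~(\ref{bridge}),
$|\delta|\le\sqrt{2D\tau}\,|\beta_v|$, and
$\delta/\sqrt{2D\tau}\to\hat n\cdot\beta_v$ for $v<1$. Moreover,
\[
 2L(1-v)\,\mathbb B_\tau\delta+\mathbb B_\tau\delta^2=6D\tau v(1-v).
\]
Hence $\mathbb B_\tau\delta^2/\tau\to2Dv(1-v)$ and
$\mathbb B_\tau\delta/\tau\to2Dv/L$, boundedly in $v$. Taylor's formula
and dominated convergence give
\[
 \bar h(\tau)=\int_0^1h\,dv+\tau\int_0^1\Big[
 \lambda\big(\tfrac12-v\big)h-\frac{2Dv}{L}h'+Dv(1-v)h''\Big]dv+o(\tau),
\]
with $h$ and its derivatives evaluated at $\Vr+Lv$. After integration
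by parts, the coefficient of $\tau$ is $-\Gamma/2L^2$, where
\begin{equation}\label{Gamma}
 \Gamma=\int_{\Vr}^{\Vt}[f'(V)-\lambda]\,
 [2D+\lambda(V-\Vr)(\Vt-V)]\,dV .
\end{equation}
This is negative whenever $f'\le0$ between reset and threshold. In
general, it is a quadratic polynomial in $\lambda$ with leading
coefficient $-L^3/6$. We have proved the following.

\medskip\noindent\textbf{Theorem 2.} \textit{For a single adaptation
current, under (H1) and (H2), Eq.~(\ref{onset}) holds as $\alpha\to0$,
and $\Sigma_2>0$ whenever $\Gamma\ne0$. In particular, $\Sigma_2>0$ for
the perfect ($\mu>0$) and leaky IF models at all parameter values. For
any other fixed $f$, $D$, $\Vr$ and $\Vt$, it is positive for all but
at most two values of $\tau_{\text a}=1/\lambda$.}

\subsection{A third-order signature}

The divergence $\Sigma$ is hard to estimate from data. A simpler
quantity is the third-order difference used to test reversibility in
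time series \cite{ramsey},
\begin{equation}
 \Delta_k=\av{\tau_n^2\,\tau_{n+k}}-\av{\tau_n\,\tau_{n+k}^2}.
\end{equation}
Fix $k\ge1$ and polynomials $F,G$. By Eq.~(\ref{step}), the covariance
of $F(\tau_0)$ and $G(\tau_k)$ is
$\alpha\av{G}_{\phi_1}\text{Cov}[F(\tau_0),X_k]+O(\alpha^2)$. As
before, the remaining covariance may be evaluated for independent
intervals. This gives
\begin{equation}\label{cov}
 \text{Cov}[F(\tau_0),G(\tau_k)]
 =\frac{\alpha\,q_1^{k-1}}{1-q_1}\,
 \text{Cov}_{\phi_0}(F,u)\,\av{G}_{\phi_1}+O(\alpha^2).
\end{equation}
The case $F=G=\tau$ is the geometric law for the SCC of
Ref.~\cite{onset}.

For the perfect IF model, put
$\omega(s)=(\sqrt{\mu^2+4Ds}-\mu)/2D$ for $s\ge0$. The martingale
$\exp[\omega(V-\Vr+\int_0^ta)-st]$ is bounded until the first spike.
Optional stopping gives
$\int\phi(\tau|x)e^{-s\tau+\omega x(1-u)}d\tau=e^{-\omega L}$. The
first two orders in $x$ are (compare Ref.~\cite{urdaFPT})
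\[
 \phi_0^L(s)=e^{-\omega(s)L},\qquad
 \phi_1^L(s)=\omega(s)\,[\phi_0^L(s+\lambda)-\phi_0^L(s)].
\]
Let $\nu=\sqrt{\mu^2+4D\lambda}$ and $z=L(\nu-\mu)/2D$, so that
$q_1=e^{-z}$. Differentiating the transforms, we find
\begin{align*}
 \av{\tau}_{\phi_1}&=\frac{1-q_1}{\mu},&
 \av{\tau^2}_{\phi_1}&=\frac{2D(1-q_1)}{\mu^3}
   +\frac{2L}{\mu}\Big(\frac1\mu-\frac{q_1}{\nu}\Big),\\
 \text{Cov}_{\phi_0}(\tau,u)&=-\frac{2Dzq_1}{\mu\nu},&
 \frac{\text{Cov}_{\phi_0}(\tau^2,u)}{\text{Cov}_{\phi_0}(\tau,u)}
 &=L\Big(\frac1\mu+\frac1\nu\Big)
   +2D\Big(\frac1{\mu^2}+\frac1{\mu\nu}+\frac1{\nu^2}\Big).
\end{align*}
Substitution in Eq.~(\ref{cov}) yields
\begin{equation}\label{Delta}
 \Delta_k=\alpha\,\frac{4D^2z\,e^{-kz}}{\mu^3\nu^2}
 \Big[z\coth\frac z2-1-\frac\mu\nu\Big]+O(\alpha^2).
\end{equation}
The bracket is positive for all parameters, because
$z\coth(z/2)>2>1+\mu/\nu$. So, at each fixed lag and for sufficiently
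weak adaptation, the perfect IF neuron has $\Delta_k>0$, while its
reversed train has $\Delta_k<0$. Two intervals already carry the
direction of time.

\section{Discussion and concluding remarks}

We have shown that a white-noise IF neuron satisfying (H1) and (H2),
with finitely many exponential adaptation currents, leaves the
direction of time in its spike times. Such a train is reproduced by no
reversible model, even one with the correct ISI density and the correct
SCC at every lag. This excludes, for example, any stationary Gaussian
sequence passed through a static nonlinearity.

The two parts of the proof use different information. The reduction to
a Kac gas uses the linear dynamics of the adaptation, together with
mild regularity of $\phi$. The diffusion enters through
Eq.~(\ref{Y}). Its functionals $Y_i$ depend on the unobserved voltage
path unless $f'=\lambda_i$, and this dependence is what rules out the
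gas structure.

At weak adaptation, irreversibility is governed by the same functions
$\phi_0$ and $\phi_1$ that govern the correlations in
Ref.~\cite{onset}, but it probes them differently. The SCC needs only
the first moment of $\phi_1$. The coefficient $\Sigma_2$ measures the
part of $\phi_1/\phi_0$ that is not affine in
$e^{-\tau/\tau_{\text a}}$. It is a statistical measure, and we make no
claim about metabolic dissipation.

Some questions remain open. We do not know whether $\Sigma_2$ can
actually vanish at a root of Eq.~(\ref{Gamma}), although Theorem~1
guarantees $\Sigma>0$ there too. The sign in Eq.~(\ref{Delta}) is
established only at onset and for the perfect IF model. Finally, our
proofs do not cover colored noise, conductance-based adaptation or
power-law kernels.

\end{document}
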